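# Sharp limits for counting the principal functions of a varying coefficient model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Error bounds for the principal varying coefficient estimator treat the number of principal functions as given. We determine, up to constants, how well this number can be learned when the errors are Gaussian with known variance and the spline design is well conditioned. Consider $n$ observations, $p$ predictors and coefficient functions in a spline space of dimension $K$. For $r,j\ge1$ with $r+j\le\min\{p,K,\max(p,K)/2\}$, the minimax eigenvalue level for distinguishing at most $r$ principal functions from $r+j$ of them is of order

$$\frac{\sqrt{pK}}{n}\left\{\frac{\log(1+\sqrt{r/j})}{\log(1+\sqrt r)}\right\}^2 .$$

One explicit estimator attains this level for all $r$ and $j$ at once. Hence a growing number of principal functions can be counted with vanishing relative error even when each is too weak to be detected alone. Under related conditions on the design and dimensions, we also find the minimax rate for testing the principal model against the full model over Sobolev balls.

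**KEYWORDS** Minimax lower bound; moment matching; rank selection; splines; varying coefficient model

## 1. Introduction

In the varying coefficient model (VCM), the effects of $p$ predictors change with an index variable $T\in[0,1]$:

$$Y_i=\mathbf g^{\mathrm T}(T_i)\mathbf X_i+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The principal VCM of Jiang et al. [1] assumes that $\mathbf g=\mathbf U\boldsymbol\gamma$, with a $p\times r$ matrix $\mathbf U$ and $r$ principal functions $\boldsymbol\gamma$. He et al. [2] and Zhao et al. [3] developed spline estimators for large $p$. With $K$ basis functions and a well-conditioned design, Theorem 2.1 of [3] bounds the error by the sum of three terms: the spline bias, the error of the best rank-$r$ approximation, and $r(K+p-r)/n$.

That bound takes $r$ as given, and its second term is unknown. A Bayesian information criterion (BIC) is proposed in [3] for choosing $r$, and is assessed by simulation. We ask how far this step can be improved. How weak may the principal functions be if they are to be counted? How small an approximation error can be certified from the data?

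Rank is usually selected by counting large sample eigenvalues. In our normalization, the criterion of Bunea et al. [4] works at the level $(p+K)/n$, and a single component separates from the noise at the level $\sqrt{pK}/n$ [5]. Onatski et al. [6] studied tests of pure noise against a fixed number of weaker components. Cai et al. [7] studied rank detection for sparse spiked covariance matrices. The difficulty in our problem is that the null hypothesis may itself contain many weak components of unknown sizes.

Two earlier works are closest to ours. Carpentier and Verzelen [8] solved the analogous problem for the number of nonzero coordinates of a Gaussian mean vector. Thépaut and Verzelen [9] obtained minimax rates for the Schatten norms and the whole singular value sequence of a noisy matrix. Their errors for the sequence scale with the smaller dimension of the matrix, and so do not determine the dependence on $r$.

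We find the boundary for every number $r$ of components under the null and every number $j$ of additional components, in the range stated in the abstract. The upper and lower bounds agree up to constants, including the logarithms. Throughout, the errors are Gaussian with known variance and the design is well conditioned. To our knowledge, the boundary is new even for a matrix observed in white noise.

Several ideas are borrowed. Counting through sums of cosines follows [8], and removing bias by adding imaginary noise is due to Stefanski [10]. The lower bound combines Chebyshev moment matching, used by Wu and Yang [11] for support size, with the second moment calculation for a spiked covariance [6,7]. Moment matching for singular values also appears in [9]. The main new tool is a variance bound for the cosine sums that is free of the dimensions and of the size of the signal (Lemma A.4).

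Section 2 states the results for spline coefficient functions, and Section 3 treats general smooth functions. The estimators are defined in Section 4. Section 5 discusses limitations, and the Appendix contains the proofs.

## 2. Limits for selecting the number of principal functions

Let $\lambda_1(\mathbf g)\ge\lambda_2(\mathbf g)\ge\cdots$ be the eigenvalues of $\int_0^1\mathbf g\mathbf g^{\mathrm T}dt$. The number of nonzero eigenvalues, $\operatorname{rank}(\mathbf g)$, is the number of principal functions. The error of the best approximation by $r$ principal functions is

$$\Delta_r(\mathbf g)=\min_{\mathbf U\in\mathbb R^{p\times r},\,\boldsymbol\gamma}\int_0^1\|\mathbf g-\mathbf U\boldsymbol\gamma\|^2dt=\sum_{i>r}\lambda_i(\mathbf g).$$

Let $\mathbf B=(B_1,\dots,B_K)^{\mathrm T}$ be an $L^2[0,1]$-orthonormal basis of a spline space with equally spaced knots. It differs from the normalized B-spline basis of [3] by a linear map that is bounded and has a bounded inverse. Let $\mathbf Z$ be the $n\times pK$ matrix with rows $\mathbf X_i^{\mathrm T}\otimes\mathbf B^{\mathrm T}(T_i)$.

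In this section $\mathbf g=\boldsymbol\Theta^{\mathrm T}\mathbf B$ is a spline, so that $\mathbf Y=\mathbf Z\boldsymbol\theta+\boldsymbol\epsilon$ with $\boldsymbol\theta=\operatorname{vec}(\boldsymbol\Theta)$. Probabilities are conditional on the design. Two conditions are needed.

**(A1)** The errors are independent $N(0,1)$ variables, independent of the design.

**(A2)** The eigenvalues of $\mathbf Z^{\mathrm T}\mathbf Z/n$ lie in $[c_1,c_2]$, where $0<c_1\le c_2<\infty$ are constants.

Any known error variance reduces to (A1) by scaling. Condition (A2) is the one under which [3, Remark 2.2] derives its convergence rate. For integers $r,j\ge1$, put

$$m=\min(p,K),\quad N=\max(p,K),\quad \psi(r,j)=\frac{\log(1+\sqrt{r/j})}{\log(1+\sqrt r)},\quad \lambda^*(r,j)=\frac{\sqrt{pK}}n\,\psi^2(r,j),$$

and $r_*=r/\log^2(1+r)$. Let $\mathcal G(q,\lambda)$ be the set of splines $\mathbf g$ of rank at most $q$ whose nonzero eigenvalues are all at least $\lambda$. Tests and estimators may be randomized. The letters $c$ and $C$ denote positive constants whose values can change between occurrences.

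**Theorem 2.1:** *Assume* (A1) *and* (A2), *and let $\alpha\in(0,1)$. There is $c>0$, depending only on $\alpha$ and $c_2$, with the following property. If $r,j\ge1$, $r+j\le\min(m,N/2)$ and $\mathcal G=\mathcal G(r+j,c\lambda^*(r,j))$, then every test $\phi$ satisfies*

$$\sup_{\mathbf g\in\mathcal G:\ \operatorname{rank}(\mathbf g)\le r}E_{\mathbf g}\phi+\sup_{\mathbf g\in\mathcal G:\ \operatorname{rank}(\mathbf g)=r+j}E_{\mathbf g}(1-\phi)\ge1-\alpha .$$

The next result shows that this bound is attained without knowledge of $r$ or $j$.

**Theorem 2.2:** *Assume* (A1) *and* (A2), *and let $\alpha\in(0,1)$. Let $\hat r$ and $\hat\Delta_r$ be the statistics of Section 4. There is $C$, depending only on $\alpha$ and $c_1$, such that for every spline $\mathbf g$ the following hold together with probability at least $1-\alpha$:*

(i) $0\le\hat r\le\operatorname{rank}(\mathbf g)$;

(ii) *$\hat r>r$ whenever $r,j\ge1$, $r+j\le m$ and $\lambda_{r+j}(\mathbf g)\ge C\lambda^*(r,j)$;*

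(iii) *for all $1\le r<m$,*

$$\Delta_r(\mathbf g)\le\hat\Delta_r\le C\left\{\Delta_r(\mathbf g)+\frac{r_*\sqrt{pK}}n\right\}.$$

**Remark 2.1:** Since $\psi(r,1)=1$, finding the last principal function requires the usual level $\sqrt{pK}/n$. For $j\ge r$, the boundary is of order $r_*\sqrt{pK}/(jn)$. In particular, $r$ functions can be distinguished from $2r$ at a level that is smaller than the usual one by a factor $\log^2 r$.

**Remark 2.2:** Part (iii) gives an upper confidence bound for the approximation term in [3, Theorem 2.1]. Its additive term cannot be reduced when $2r\le\min(m,N/2)$. Indeed, with $j=r$ the alternatives in Theorem 2.1 have $\Delta_r\ge cr_*\sqrt{pK}/n$. Any upper confidence bound of level $1-\alpha$ therefore reaches this value with worst-case probability at least $1-2\alpha$ over the models with $\Delta_r=0$.

The two theorems determine when the principal functions can be counted approximately.

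**Corollary 2.1:** *Assume* (A1) *and* (A2) *along a sequence of problems with $q\to\infty$ and $q\le\min(m,N/2)$. Let $\mathcal G_n=\mathcal G(q,t_n\sqrt{pK}/n)$.*

(i) *An estimator $\tilde r$ with $\{\tilde r-\operatorname{rank}(\mathbf g)\}/q\to0$ in probability, uniformly over $\mathcal G_n$, exists if and only if $t_n\log^2q\to\infty$.*

(ii) *Fix $\alpha\in(0,1)$. There are $c,C,t_0>0$ such that the following holds if $t_n=t\in(0,t_0)$ is fixed and $q$ is large. For every $\mathbf g\in\mathcal G_n$, the error of $\hat r$ is at most $q^{1-c\sqrt t}$ with probability at least $1-\alpha$. For some $\mathbf g\in\mathcal G_n$, the error of any given estimator is at least $q^{1-C\sqrt t}$ with probability at least $1/3$.*

**Remark 2.3:** The BIC of [3] minimizes $\log\mathrm{RSS}(r)+r(p+K-r)\log n/(2n)$, where RSS is the residual sum of squares. Suppose that $\mathbf Z^{\mathrm T}\mathbf Z=n\mathbf I$ and $pK=o(n)$. Let $\hat\sigma_1$ be the largest singular value of the unrestricted least squares estimate of $\boldsymbol\Theta$.

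With probability tending to one, $\mathrm{RSS}(r)\ge n/2$ for all $r$, and then $\log\mathrm{RSS}(0)-\log\mathrm{RSS}(r)\le2r\hat\sigma_1^2$. The penalty is at least $rN\log n/(2n)$, and $\hat\sigma_1\le\sqrt{\lambda_1}+O_p(\sqrt{N/n})$. So if $\lambda_1\le N\log n/(5n)$, BIC prefers the zero model to all others with probability tending to one.

This level exceeds the threshold in Corollary 2.1(i) by a factor of order $\sqrt{N/m}\,\log n\,\log^2q$. The comparison concerns counting, and does not imply that fitting weak components improves prediction.

## 3. Testing the principal model for smooth coefficients

We now drop the requirement that $\mathbf g$ be a spline, and take the observations in (1) to be independent and identically distributed. For a fixed integer $d\ge1$, consider the Sobolev ball

$$\mathcal W(d,M)=\Big\{\mathbf g:\ \sum_{k=1}^p\int_0^1\{g_k^{(d)}(t)\}^2dt\le M^2\Big\}.$$

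The choice $M^2\asymp p$ corresponds to coefficients of bounded average roughness. The quantities $p$, $r\ge1$ and $M$ may vary with $n$. Define

$$K=\left\lceil\left(\frac{nM^2}{r_*\sqrt p}\right)^{2/(4d+1)}\right\rceil,\qquad \rho_n^2=M^{2/(4d+1)}\left(\frac{r\sqrt p}{n\log^2(1+r)}\right)^{4d/(4d+1)} . \tag{2}$$

We add two conditions.

**(B1)** The density of $T$ and the eigenvalues of $E[\mathbf X\mathbf X^{\mathrm T}\mid T]$ are bounded above by a constant.

**(B2)** We have $2r\le p$ and $K\ge\max(4r,d+1)$. For splines of order $d+1$ and dimension $K$, condition (A2) holds with probability tending to one.

The smallest total error in testing the principal model is

$$\mathcal R_n(\delta)=\inf_\phi\Big\{\sup_{\mathbf g\in\mathcal W(d,M):\,\Delta_r(\mathbf g)=0}E_{\mathbf g}\phi+\sup_{\mathbf g\in\mathcal W(d,M):\,\Delta_r(\mathbf g)\ge\delta}E_{\mathbf g}(1-\phi)\Big\},$$

where a supremum over an empty set is zero.

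**Theorem 3.1:** *Assume* (A1), (B1) *and* (B2). *For every $\alpha\in(0,1)$ there are $c,C>0$ such that*

$$\liminf_{n\to\infty}\mathcal R_n(c\rho_n^2)\ge1-\alpha,\qquad\limsup_{n\to\infty}\mathcal R_n(C\rho_n^2)\le\alpha .$$

**Remark 3.1:** For fixed $p$, $r$ and $M$, this is the classical testing rate $n^{-4d/(4d+1)}$ [12]. The cost of $r$ unknown principal functions under the null is to divide the sample size by $r/\log^2(1+r)$.

**Remark 3.2:** Suppose that the entries of $\mathbf X$ are bounded, the quantities in (B1) are also bounded away from zero, and $pK\log(pK)=o(n)$. Then the eigenvalue condition in (B2) follows from the matrix Chernoff inequality [13]; compare [3, Lemma A.1].

## 4. Algorithm

The construction uses a small absolute constant $c_0\in(0,1]$ and large constants $b,b',b''$ that depend only on $\alpha$. They are chosen in the proof of Theorem 2.2. Put $\beta=(pK)^{1/4}=(mN)^{1/4}$.

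*Step 1: make the noise white.* Draw $\boldsymbol\zeta\sim N(\mathbf 0,\mathbf I-nc_1(\mathbf Z^{\mathrm T}\mathbf Z)^{-1})$. Arrange $\sqrt{nc_1}(\mathbf Z^{\mathrm T}\mathbf Z)^{-1}\mathbf Z^{\mathrm T}\mathbf Y+\boldsymbol\zeta$ as a $K\times p$ matrix, and transpose it if $K>p$. This gives an $m\times N$ matrix

$$\widetilde{\mathbf Y}=\mathbf A+\mathbf W, \tag{3}$$

where $\mathbf W$ has independent $N(0,1)$ entries. The singular values $a_1\ge\dots\ge a_m$ of $\mathbf A/\beta$ satisfy $a_i^2=nc_1\lambda_i(\mathbf g)/\sqrt{pK}$.

*Step 2: add imaginary noise.* Draw an independent standard Gaussian matrix $\mathbf W'$ and set $\mathbf Q=(\widetilde{\mathbf Y}+\mathrm i\mathbf W')/\beta$. Let $z_1,\dots,z_m$ be the complex eigenvalues of $\mathbf Q\mathbf Q^{\mathrm T}$, where the transpose is taken without conjugation. Define

$$\hat\Phi(\omega)=\operatorname{Re}\sum_{i=1}^m\{1-\cos(\omega\sqrt{z_i})\},\qquad\Phi(\omega)=\sum_{i=1}^m\{1-\cos(\omega a_i)\}.$$

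The choice of square root does not matter. We will show that $\hat\Phi$ is unbiased for $\Phi$.

*Step 3: count.* For integers $1\le l\le1+\log_2m$ and $1\le k\le l+1$, put $L_l=c_0l$ and $h=L_l/(2k)$. With $\operatorname{sinc}u=\sin(u)/u$, define

$$\hat S_{l,k}=\operatorname{Re}\sum_{i=1}^m\{1-\operatorname{sinc}^{2k}(h\sqrt{z_i})\},\qquad y_i=\frac{\sigma_i^2(\widetilde{\mathbf Y})-N}{\beta^2},$$

where $\sigma_i$ denotes the $i$th largest singular value. The estimator is

$$\hat r=\max\Big\{\#\{i:y_i>b\},\ \max_{l,k}\big\lceil\hat S_{l,k}-b\,2^{l/2}\big\rceil\Big\}.$$

After the least squares fit, it requires two $m\times m$ eigenvalue calculations.

*Step 4: bound the approximation error.* Let $\kappa(u)=(1-u^2)_+^4$ and write $\kappa(u)=\int_0^\infty\cos(\omega u)w(\omega)\,d\omega$. Four integrations by parts give $|w(\omega)|\le C(1+\omega)^{-4}$. For $1\le r<m$, choose $l$ with $2^{l-1}\le r<2^l$, and set

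$$F_1=\sum_{i>r}(y_i-b)_+,\qquad F_2=\max_{0\le t\le\sqrt{8b}}\Big\{t^3\int_0^{L_l}\hat\Phi(\omega)w(t\omega)\,d\omega-rt^2\Big\},$$

$$\hat\Delta_r=\frac{\sqrt{pK}}{nc_1}\Big(4F_1+F_2+b'\frac{\hat S_{l,1}}{L_l^2}+b''\frac r{l^2}\Big).$$

## 5. Conclusion

The parameter count $r(K+p-r)$ governs the error of the principal varying coefficient estimator. Under our conditions, checking the principal structure is governed by the smaller quantity $r\sqrt{pK}/\log^2(1+r)$, and no procedure improves on this by more than a constant factor.

The lower bound does not cover nearly square problems with $r+j>N/2$. In Theorem 3.1 it is proved for Sobolev balls, and we do not claim it for the Hölder classes used in [3]. Unknown variance, non-Gaussian errors and the sparse case $p\gg n$ are not treated. We have not optimized the constants or examined the procedure numerically.

## Appendix

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Total variation distance is written TV. We use two standard bounds for a $k\times k'$ standard Gaussian matrix $\boldsymbol\Gamma$ ([14, Theorem 4.6.1] and [15, Theorem II.13]). For $t\ge0$,

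$$P\big\{\|\boldsymbol\Gamma\boldsymbol\Gamma^{\mathrm T}-k'\mathbf I\|>C(\sqrt{k'(k+t)}+k+t)\big\}\le2e^{-t}, \tag{4}$$

$$P\big\{\sigma_k(\boldsymbol\Gamma)<\sqrt{k'}-\sqrt k-t\big\}\le e^{-t^2/2}\qquad(k\le k'). \tag{5}$$

The first three lemmas construct the priors for the lower bound.

**Lemma A.1:** *Let $s,j,L\ge1$ be integers and $H\ge1$. Define $z>0$, $\tau'$ and $\tau$ by*

$$\cosh2z=2+\frac sj,\qquad\tau'=\frac18\tanh^2\frac zL,\qquad\tau=\frac{s\tau'}{2H(s+2j)}.$$

*There are probability measures $\mu$ on $\{0\}\cup[\tau,1/8]$ and $\nu$ on $[\tau,1/8]$ with equal moments up to order $L+1$. Each gives mass at most $s/(Hj)$ to the complement of $\{0,\tau\}$. Moreover, $\mu\{0\}\ge Hj/(Hj+s)$, and the common mean $\bar x$ satisfies $\tau\le\bar x\le\tau's/(Hj)$.*

**Proof of Lemma A.1:** Let $t_0,\dots,t_L$ be the extremal points of the Chebyshev polynomial $\mathsf T_L$, transferred to $[\tau',1/8]$. Let $\ell_0,\dots,\ell_L$ be their Lagrange polynomials. The numbers $\ell_i(0)$ alternate in sign, as do the extreme values of $\mathsf T_L$. Hence

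$$\sum_i|\ell_i(0)|=\mathsf T_L\Big(\frac{1+8\tau'}{1-8\tau'}\Big)=\mathsf T_L\Big(\cosh\frac{2z}L\Big)=2+\frac sj .$$

Add the node $\tau\le\tau'/2$. For every polynomial $f$ of degree at most $L+1$, interpolation gives

$$f(0)=w_*f(\tau)+\sum_iw_if(t_i),\qquad w_*=\prod_i\frac{t_i}{t_i-\tau}>0,\quad w_i=-\frac{\tau\,\ell_i(0)}{t_i-\tau}.$$

Since $t_i-\tau\ge t_i/2$ and $t_i\ge\tau'$,

$$\sum_i|w_i|t_i\le2\tau\Big(2+\frac sj\Big)=\frac{\tau's}{Hj},\qquad\sum_i|w_i|\le\frac s{Hj}.$$

Let $\mu$ and $\nu$ be the measures $\delta_0+\sum_iw_i^-\delta_{t_i}$ and $w_*\delta_\tau+\sum_iw_i^+\delta_{t_i}$, divided by their common mass $1+\sum_iw_i^-$. The claims follow from the last two displays, with $\bar x\ge\tau$ because $\nu$ is supported on $[\tau,1/8]$. ■

For $\mathbf x\in[0,1/8]^m$, define the random matrix

$$\mathbf A(\mathbf x)=\beta N^{-1/2}\,\mathbf O\operatorname{diag}(\sqrt{x_1},\dots,\sqrt{x_m})\,\boldsymbol\Gamma .$$

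Here $\mathbf O$ is Haar orthogonal and $\boldsymbol\Gamma$ is an independent $m\times N$ standard Gaussian matrix. Let $P_{\mathbf x}$ be the law of $\mathbf A(\mathbf x)+\mathbf W$. It is unchanged when the coordinates of $\mathbf x$ are permuted.

**Lemma A.2:** *Let $\mu,\nu$ be as in Lemma A.1. Fix $x_2,\dots,x_m$, and suppose that $x_2=\dots=x_k=x_0$ for some $x_0\in\{0,\tau\}$ and $k\ge m/8$. Then*

$$\mathrm{TV}\Big(\int P_{\mathbf x}\,d\mu(x_1),\int P_{\mathbf x}\,d\nu(x_1)\Big)\le3\bar xe^{-L}.$$

**Proof of Lemma A.2:** Put $\eta=\beta^2/N=\sqrt{m/N}$. Given $\mathbf O$, the observed columns are independent $N(\mathbf 0,\mathbf I+\eta\mathbf O\operatorname{diag}(\mathbf x)\mathbf O^{\mathrm T})$.

Write $\mathbf O=\mathbf O'\operatorname{diag}(\mathbf O_k,\mathbf I_{m-k})$, with $\mathbf O'$ and $\mathbf O_k$ independent Haar matrices. Revealing $\mathbf O'$ cannot decrease the distance. After multiplication by $\mathbf O'^{\mathrm T}$, the last $m-k$ rows are independent of the others, and their law does not involve $x_1$.

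Divide the first $k$ rows by $\sqrt{1+\eta x_0}$. Given a uniform unit vector $\mathbf u\in\mathbb R^k$, their columns are independent $N(\mathbf 0,\mathbf I_k+v\mathbf u\mathbf u^{\mathrm T})$, where

$$v=\frac{\eta(x_1-x_0)}{1+\eta x_0},\qquad|v|\le\frac18.$$

Let $f_v$ be the density of this block, averaged over $\mathbf u$, relative to the standard Gaussian law. Let $\mathbf u'$ be an independent copy of $\mathbf u$, and write $(x)_i=x(x+1)\cdots(x+i-1)$. Gaussian integration gives

$$E_0(f_vf_{v'})=E\{1-vv'(\mathbf u^{\mathrm T}\mathbf u')^2\}^{-N/2}=\sum_{i\ge0}\frac{(N/2)_i}{i!}\frac{(1/2)_i}{(k/2)_i}(vv')^i .$$

Because $k\le N$, the $i$th coefficient is at most $(N/k)^i\le(8/\eta^2)^i$.

The variable $v$ is affine in $x_1$, so its moments under $\mu$ and $\nu$ agree up to order $L+1$. For larger $i$, they differ by at most

$$\eta^i8^{1-i}\int(x+\tau)\,d(\mu+\nu)\le4\bar x\,\eta^i8^{1-i}.$$

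Therefore

$$E_0\Big(\int f_v\,d\mu-\int f_v\,d\nu\Big)^2\le16\bar x^2\sum_{i\ge L+2}8^{2-i}=\frac{128}7\,\bar x^2\,8^{-L}.$$

The total variation distance is at most half the square root of this quantity, and $\sqrt8>e$. ■

**Lemma A.3:** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. If $r,j\ge1$ and $q=r+j\le\min(m,N/2)$, there are random $m\times N$ matrices $\mathbf A_0,\mathbf A_1$, independent of $\mathbf W$, such that:*

(a) *the laws of $\mathbf A_0+\mathbf W$ and $\mathbf A_1+\mathbf W$ are within $\varepsilon$ in total variation;*

(b) *with probability at least $1-\varepsilon$, $\operatorname{rank}(\mathbf A_0)\le r$, $\operatorname{rank}(\mathbf A_1)=q$, and all their nonzero squared singular values are at least $c_\varepsilon\beta^2\psi^2(r,j)$;*

(c) *if $j=r$, then $E\|\mathbf A_i\|_F^2\le\varepsilon\beta^2r_*$ for $i=0,1$.*

**Proof of Lemma A.3:** Apply Lemma A.1 with $s=\lceil r/2\rceil$, $L=\lceil2\log(1+r)\rceil$ and $H\ge16$. We have $\frac12\log(2+s/j)\le z\le\frac12\log(4+2s/j)\le L$. Considering $j\le r$ and $j>r$ separately gives, with absolute constants,

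$$\tau\asymp\frac1H\,\frac r{r+j}\,\frac{\log^2(2+r/j)}{\log^2(1+r)}\asymp\frac{\psi^2(r,j)}H . \tag{6}$$

Take $\mathbf A_0$ and $\mathbf A_1$ of the form $\mathbf A(\mathbf x)$, with the same $\mathbf O$ and $\boldsymbol\Gamma$. The first $s+j$ coordinates of $\mathbf x$ are independent, with law $\mu$ for $\mathbf A_0$ and law $\nu$ for $\mathbf A_1$. The next $\lfloor r/2\rfloor$ coordinates equal $\tau$, and the last $m-q$ are zero.

*Part (a).* Change the law of the random coordinates from $\mu$ to $\nu$ one at a time, conditioning at each step on all other coordinates. Lemma A.2 applies whenever at least $(m-1)/4$ of those coordinates lie in $\{0,\tau\}$.

If $j<r$, this always holds, because there are $m-q+\lfloor r/2\rfloor\ge(m-1)/4$ deterministic coordinates. If $j\ge r$, each coordinate lies outside $\{0,\tau\}$ with probability at most $1/H$. The probability that $m/2$ or more do so is then at most $2^mH^{-m/2}$.

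In both cases, the total distance is at most

$$3(s+j)\bar xe^{-L}+m\Big(\frac2{\sqrt H}\Big)^m\le\frac{3s(s+1)}{8H(1+r)^2}+\frac2{\sqrt H}\le\frac1H+\frac2{\sqrt H}.$$

*Part (b).* Under $\mu$, the number of zeros among the random coordinates stochastically dominates a binomial variable with parameters $s+j$ and $Hj/(Hj+s)$. This variable has mean $j+(H-1)js/(Hj+s)$ and variance $(s+j)Hjs/(Hj+s)^2$. By Chebyshev's inequality, it is below $j$ with probability at most

$$\frac{H(s+j)}{(H-1)^2js}\le\frac{2H}{(H-1)^2}.$$

When there are at least $j$ such zeros, $\operatorname{rank}(\mathbf A_0)\le r$. Also, $\operatorname{rank}(\mathbf A_1)=q$ almost surely.

Every nonzero coordinate of $\mathbf x$ is at least $\tau$. Thus every nonzero squared singular value of either matrix is at least $\beta^2\tau\,\sigma_q^2(\boldsymbol\Gamma_q)/N$, where $\boldsymbol\Gamma_q$ consists of the first $q$ rows of $\boldsymbol\Gamma$. Since $q\le N/2$, there is $c'_\varepsilon>0$ such that $\sigma_q^2(\boldsymbol\Gamma_q)\ge c'_\varepsilon N$ with probability at least $1-\varepsilon/2$. For large $N$ this follows from (5). For the finitely many remaining pairs $(q,N)$, it follows from $\sigma_q(\boldsymbol\Gamma_q)>0$ almost surely. Now use (6).

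*Part (c).* If $j=r$, then $z\le1$ and $\bar x\le1/(8HL^2)$. Hence

$$E\|\mathbf A_i\|_F^2=\beta^2\sum_kEx_k\le2r\beta^2\bar x\le\beta^2r_*/H.$$

Choosing $H$ large in terms of $\varepsilon$ proves all three parts. ■

**Proof of Theorem 2.1:** In model (3), let $\boldsymbol\Theta=\mathbf A/\sqrt{nc_2}$, transposing the matrices if necessary. Add an independent $N(\mathbf 0,\mathbf I-\mathbf Z\mathbf Z^{\mathrm T}/(nc_2))$ vector to $\mathbf Z\operatorname{vec}(\widetilde{\mathbf Y})/\sqrt{nc_2}$. The covariance matrix is valid by (A2), and the sum has law $N(\mathbf Z\boldsymbol\theta,\mathbf I)$.

This randomization does not depend on $\mathbf A$. The priors of Lemma A.3 therefore give two laws of $\mathbf Y$ within $\varepsilon$ in total variation. With $c=c_\varepsilon/c_2$, each prior gives probability at least $1-\varepsilon$ to its hypothesis. The sum of the two worst-case errors is thus at least $1-3\varepsilon$. Take $\varepsilon=\alpha/3$. ■

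The upper bounds rest on the following lemma.

**Lemma A.4:** *There is an absolute constant $C_0\ge1$ such that, for all $m\le N$, all real $m\times N$ matrices $\mathbf A$ and all $|\omega|\le m$,*

$$E\hat\Phi(\omega)=\Phi(\omega),\qquad\{\operatorname{Var}\hat\Phi(\omega)\}^{1/2}\le C_0e^{C_0|\omega|}.$$

**Proof of Lemma A.4:** Put $\mathbf G=\mathbf W+\mathrm i\mathbf W'$ and $\mathbf M=\mathbf Q\mathbf Q^{\mathrm T}$. Define $\cos(\omega\sqrt{\mathbf M})$ and $\mathbf S=\sin(\omega\sqrt{\mathbf M})/\sqrt{\mathbf M}$ by their power series in $\mathbf M$. Then $f(\mathbf G)=\operatorname{tr}\cos(\omega\sqrt{\mathbf M})$ is an entire function of $\mathbf G$, and $\hat\Phi(\omega)=m-\operatorname{Re}f(\mathbf G)$.

By real orthogonal invariance, assume that $\mathbf A=\beta(\mathbf D,\mathbf 0)$ with $\mathbf D=\operatorname{diag}(a_i)$. Partition $\mathbf G=(\mathbf G_1,\mathbf G_2)$ accordingly. Then

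$$\mathbf M=\mathbf Q_1\mathbf Q_1^{\mathrm T}+\mathbf E,\qquad\mathbf Q_1=\mathbf D+\mathbf G_1/\beta,\quad\mathbf E=\mathbf G_2\mathbf G_2^{\mathrm T}/\beta^2 .$$

*A bound that does not involve $\mathbf D$.* Let $\varrho=1+\|\mathbf E\|^{1/2}$ and

$$\mathbf J=\begin{pmatrix}\mathbf 0&\mathbf Q_1&\varrho\mathbf I\\-\mathbf Q_1^{\mathrm T}&\mathbf 0&\mathbf 0\\-\mathbf E/\varrho&\mathbf 0&\mathbf 0\end{pmatrix}.$$

The first block row of $\mathbf J^2$ is $(-\mathbf M,\mathbf 0,\mathbf 0)$. Summing the exponential series shows that the first block row of $e^{\omega\mathbf J}$ is

$$\big(\cos(\omega\sqrt{\mathbf M}),\ \mathbf S\mathbf Q_1,\ \varrho\mathbf S\big).$$

The part of $\mathbf J$ containing $\mathbf D$ is real and skew-symmetric. The remainder has norm at most $\xi=\|\mathbf G_1\|/\beta+\varrho$. Thus any solution of $\mathbf u'=\mathbf J\mathbf u$ satisfies $|(\|\mathbf u\|^2)'|\le2\xi\|\mathbf u\|^2$, which gives $\|e^{\omega\mathbf J}\|\le e^{|\omega|\xi}$. Consequently,

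$$\max\big\{\|\cos(\omega\sqrt{\mathbf M})\|,\ \|\mathbf S\mathbf Q_1\|,\ \|\mathbf S\|\big\}\le e^{|\omega|\xi}. \tag{7}$$

*Moments of $\xi$.* Stack the real and imaginary parts of $\mathbf G_2$ into a $2m\times(N-m)$ matrix $\boldsymbol\Gamma$. Since $(\mathbf I,\mathrm i\mathbf I)(\mathbf I,\mathrm i\mathbf I)^{\mathrm T}=\mathbf 0$,

$$\mathbf G_2\mathbf G_2^{\mathrm T}=(\mathbf I,\mathrm i\mathbf I)\{\boldsymbol\Gamma\boldsymbol\Gamma^{\mathrm T}-(N-m)\mathbf I\}(\mathbf I,\mathrm i\mathbf I)^{\mathrm T}.$$

Apply (4) with $t=mu^2$ to $\boldsymbol\Gamma$ and to the corresponding stack for $\mathbf G_1$. As $\beta^2=\sqrt{mN}\ge m$, we obtain $P\{\xi>C(1+u)\}\le4e^{-mu^2}$ for $u\ge0$. It follows that

$$Ee^{t\xi}\le Ce^{Ct+Ct^2/m}\le Ce^{Ct}\qquad(0\le t\le4m). \tag{8}$$

*The mean.* By (7) and (8), $f(\mathbf G)$ is square integrable. For every real $\varphi$, the matrix $e^{\mathrm i\varphi}\mathbf G$ has the law of $\mathbf G$. Averaging over $\varphi$ and using the mean value property gives $Ef(\mathbf G)=f(\mathbf 0)=\sum_i\cos(\omega a_i)$.

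*The variance.* The matrix of complex partial derivatives of $f$ is $-\omega\mathbf S\mathbf Q/\beta$. By the Cauchy–Riemann equations, its squared Frobenius norm equals the squared norm of the gradient of $\operatorname{Re}f$ in $(\mathbf W,\mathbf W')$. By (7), this is at most

$$\frac{\omega^2}{\beta^2}e^{2|\omega|\xi}\Big(m+\frac{\|\mathbf G_2\|_F^2}{\beta^2}\Big)\le\omega^2e^{2|\omega|\xi}\Big(1+\frac{\|\mathbf G_2\|_F^2}{mN}\Big).$$

The last factor has a bounded second moment. The Gaussian Poincaré inequality, the Cauchy–Schwarz inequality and (8) now give $\operatorname{Var}\hat\Phi(\omega)\le C\omega^2e^{C|\omega|}$. ■

**Proof of Theorem 2.2:** We first construct an event of probability at least $1-\alpha$, and then argue deterministically on it.

Take $c_0=\log2/(4C_0)$. Then $L_l\le m$, and Lemma A.4 gives $E|\hat\Phi(\omega)-\Phi(\omega)|\le C_02^{l/4}$ for $|\omega|\le L_l$. By Markov's inequality,

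$$\int_{-L_l}^{L_l}|\hat\Phi-\Phi|\,d\omega\le\frac{c_0}2\,b\,2^{l/2}\quad\text{for all }l, \tag{9}$$

except with probability at most $Cb^{-1}\sum_ll2^{-l/4}$. This is below $\alpha/2$ for large $b$.

In the coordinates of Lemma A.4, with $\mathbf W=(\mathbf W_1,\mathbf W_2)$,

$$\widetilde{\mathbf Y}\widetilde{\mathbf Y}^{\mathrm T}-N\mathbf I=\beta^2\mathbf D^2+\beta(\mathbf D\mathbf W_1^{\mathrm T}+\mathbf W_1\mathbf D)+(\mathbf W\mathbf W^{\mathrm T}-N\mathbf I).$$

In the semidefinite order, the middle term lies between $\pm(\beta^2\mathbf D^2/2+2\mathbf W_1\mathbf W_1^{\mathrm T})$. For large $b$, (4) gives $2\|\mathbf W_1\|^2+\|\mathbf W\mathbf W^{\mathrm T}-N\mathbf I\|\le b\beta^2$ with probability at least $1-\alpha/2$. Then

$$\tfrac12a_i^2-b\le y_i\le\tfrac32a_i^2+b\quad\text{for all }i. \tag{10}$$

Assume (9) and (10) from now on. Constants may depend on $b$ unless they are called absolute.

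The function $\operatorname{sinc}^{2k}(h\,\cdot)$ is the characteristic function of a sum of $2k$ independent uniform variables on $[-h,h]$. This sum is supported on $[-L_l,L_l]$, and its density is at most $1/(2h)\le2/c_0$. Integrating $\hat\Phi$ and $\Phi$ against that density, (9) yields

$$|\hat S_{l,k}-S_{l,k}|\le b\,2^{l/2},\qquad S_{l,k}=\sum_i\{1-\operatorname{sinc}^{2k}(ha_i)\}. \tag{11}$$

We also use $1-\operatorname{sinc}^2u\asymp\min(u^2,1)$.

*Part (i).* Each summand of $S_{l,k}$ lies in $[0,1]$ and vanishes when $a_i=0$, so $S_{l,k}\le\operatorname{rank}(\mathbf g)$. Also, $y_i>b$ implies $a_i>0$ by (10). Together with (11), this proves (i).

*Part (ii).* Suppose that $\hat r\le r$, where $1\le r<m$. It suffices to show that $a_{r+j}\le C\psi(r,j)$ for all $1\le j\le m-r$. Choose $l$ with $2^{l-1}\le r<2^l$, so that $l\asymp\log(1+\sqrt r)$. By (10) and (11),

$$a_{r+1}^2\le4b,\qquad S_{l,k}<r+3b\sqrt r\quad(1\le k\le l+1). \tag{12}$$

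First let $j\le\min(r,4b\sqrt r)$. Then $\psi(r,j)$ is bounded away from zero, and the first inequality in (12) suffices.

Next let $4b\sqrt r<j\le r$. Take $k=\lceil\log_4(8r/j)\rceil\le l+1$. If $ha_{r+j}\ge2$, then

$$S_{l,k}\ge(r+j)(1-4^{-k})\ge r+\tfrac34j>r+3b\sqrt r,$$

which contradicts (12). Hence $a_{r+j}<2/h=4k/(c_0l)\le C\psi(r,j)$.

Finally let $j>r$. The previous cases give $a_{r+j}\le a_{2r}\le C/l$. Applying (12) with $k=1$, we obtain $(r+j)l^2a_{r+j}^2\le CS_{l,1}\le Cr$. Thus $a_{r+j}^2\le Cr/(jl^2)\le C\psi^2(r,j)$.

*Part (iii).* Let $l$ be as in Step 4, and put

$$D_r=\sum_{i>r}a_i^2,\qquad V=\sum_{i=1}^m\min(a_i^2,L_l^{-2})\le D_r+r/L_l^2.$$

Then $S_{l,1}/L_l^2\asymp V$ with absolute constants. By (10),

$$\sum_{i>r}a_i^2\,I(a_i^2\ge8b)\le4F_1\le6D_r. \tag{13}$$

Define $\Psi(t)=\sum_it^2\{1-\kappa(a_i/t)\}-rt^2$, with $\Psi(0)=0$. Since $\min(u^2,1)\le1-\kappa(u)\le\min(4u^2,1)$,

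$$\sum_{i>r}\min(a_i^2,8b)\le\max_{0\le t\le\sqrt{8b}}\Psi(t)\le4D_r. \tag{14}$$

For the lower bound in (14), take $t=\min(a_{r+1},\sqrt{8b})$.

We have $\Psi(t)=t^3\int_0^\infty\Phi(\omega)w(t\omega)\,d\omega-rt^2$. For $\omega\ge L_l$, $0\le\Phi(\omega)\le2\omega^2V$. Truncating the integral at $L_l$ therefore changes $\Psi(t)$ by at most $2V\int_0^\infty\omega^2|w(\omega)|\,d\omega=C_1V$, where $C_1$ is absolute. With (9), this gives

$$\Big|F_2-\max_{0\le t\le\sqrt{8b}}\Psi(t)\Big|\le C_1V+C2^{l/2}. \tag{15}$$

Choose $b'$ so that $b'S_{l,1}/L_l^2\ge C_1V$. Since $2^{l/2}\le Cr/l^2$, we can choose $b''$ so that $b''r/l^2$ covers the remaining errors from (11) and (15). Adding (13)–(15), we obtain

$$D_r\le4F_1+F_2+b'\hat S_{l,1}/L_l^2+b''r/l^2\le C(D_r+r/l^2).$$

Multiplication by $\sqrt{pK}/(nc_1)$ proves (iii). ■

**Proof of Corollary 2.1:** Let $1\le j<q$, and suppose that

$$t_n\ge C\,\frac{\log^2(1+\sqrt{q/j})}{\log^2(1+\sqrt j)}. \tag{16}$$

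On the event of Theorem 2.2, $\hat r$ then errs by at most $2j$. If $\operatorname{rank}(\mathbf g)\le2j$, this follows from part (i) of that theorem. Otherwise, also apply part (ii) with $r=\operatorname{rank}(\mathbf g)-j$.

Conversely, suppose that

$$t_n\le c\,\psi^2(q-j,j), \tag{17}$$

with $c$ from Theorem 2.1 for $\alpha=1/4$. Applying that theorem to the test $I(\tilde r>q-j/2)$ shows that any estimator errs by at least $j/2$ with probability at least $1/3$ for some $\mathbf g\in\mathcal G_n$.

For (i), take $j=\lceil\varepsilon q\rceil$ with $\varepsilon\in(0,1)$. If $t_n\log^2q\to\infty$, then (16) eventually holds for every fixed $\varepsilon$ and $\alpha$. Letting both decrease sufficiently slowly gives a consistent estimator. If instead $t_n\log^2q$ is bounded along a subsequence, use

$$\psi(q-j,j)\log q\to2\log\big(1+\sqrt{1/\varepsilon-1}\big).$$

For a small fixed $\varepsilon$, (17) eventually holds along that subsequence, so no estimator is consistent.

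For (ii), take $j=\lceil q^{1-\delta}\rceil$ with $\delta\in(0,1/2)$. The right sides of (16) and (17) tend to $C\delta^2/(1-\delta)^2$ and $c\delta^2$. Choose $\delta$ to be a small multiple of $\sqrt t$ in the first case and a large multiple in the second. ■

**Proof of Theorem 3.1:** By (2) and $K\ge4$,

$$\rho_n^2\asymp r_*\sqrt{pK}/n\asymp M^2K^{-2d}.$$

We use two standard properties of splines of order $d+1$ with equally spaced knots [16]. The $L^2$ projection $\Pi$ onto the spline space satisfies $\|f-\Pi f\|_{L^2}\le CK^{-d}\|f^{(d)}\|_{L^2}$. Every spline $f$ satisfies $\|f^{(d)}\|_{L^2}\le CK^d\|f\|_{L^2}$.

*Lower bound.* By (B2), $2r\le\min(m,N/2)$. Use Lemma A.3 with $j=r$, and set $\mathbf g=\boldsymbol\Theta^{\mathrm T}\mathbf B$ with $\boldsymbol\Theta=\mathbf A_i/\sqrt{nc_2}$, transposed if necessary. These priors do not depend on the design. By the proof of Theorem 2.1 and (B2), the two laws of the full sample are within $\varepsilon+o(1)$ in total variation.

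With probability at least $1-\varepsilon$, the first prior has $\Delta_r(\mathbf g)=0$ and the second has $\Delta_r(\mathbf g)\ge c\rho_n^2$, where $c$ depends on $\varepsilon$. Under either prior, Lemma A.3(c) gives

$$E\sum_k\|g_k^{(d)}\|_{L^2}^2\le CK^{2d}\,\varepsilon r_*\sqrt{pK}/n\le C\varepsilon M^2 .$$

So $\mathbf g\in\mathcal W(d,M)$ with probability at least $1-C\varepsilon$. It follows that $\mathcal R_n(c\rho_n^2)\ge1-C\varepsilon-o(1)$, with $C$ independent of $\varepsilon$. Choose $\varepsilon$ small.

*Upper bound.* Let $\mathbf g\in\mathcal W(d,M)$ and let $\boldsymbol\theta_0$ be the coefficient vector of $\Pi\mathbf g$. Put $R_i=\mathbf X_i^{\mathrm T}(\mathbf g-\Pi\mathbf g)(T_i)$. By (B1), $E\|\mathbf R\|^2\le Cn\rho_n^2$.

Given a design satisfying (A2), the statistics of Section 4 have the same law as under the spline $\bar{\mathbf g}$ with coefficients $\boldsymbol\theta_0+(\mathbf Z^{\mathrm T}\mathbf Z)^{-1}\mathbf Z^{\mathrm T}\mathbf R$. Moreover, $\|\bar{\mathbf g}-\Pi\mathbf g\|_{L^2}^2\le\|\mathbf R\|^2/(nc_1)$. By Markov's inequality, $\|\bar{\mathbf g}-\mathbf g\|_{L^2}\le C\rho_n$ with probability at least $1-\alpha/4-o(1)$, uniformly in $\mathbf g$.

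The functional $\sqrt{\Delta_r}$ is a distance to a set, so it is 1-Lipschitz in $L^2$. Apply Theorem 2.2(iii) to $\bar{\mathbf g}$ at level $\alpha/4$. With probability at least $1-\alpha/2-o(1)$,

$$\tfrac12\Delta_r(\mathbf g)-C_2\rho_n^2\le\hat\Delta_r\le C_2\{\Delta_r(\mathbf g)+\rho_n^2\}$$

for a constant $C_2$. The test that rejects when $\hat\Delta_r>C_2\rho_n^2$ therefore shows that $\mathcal R_n(5C_2\rho_n^2)\le\alpha+o(1)$. ■
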